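# Neighbourhood Models Induced by Separable Distorting Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Montes showed that the Euclidean and Kullback-Leibler neighbourhoods of a probability measure on a finite space are 2-monotone on events, provided they do not reach the boundary of the simplex. We prove 2-monotonicity on events for every credal set defined by one separable convex inequality. This covers weighted $\ell_r$ distances, Csiszár divergences and separable Bregman divergences, with any centre and radius and with additional probability intervals. For separable convex functions of $P-Q$, and for superlinear Csiszár divergences, the centre may be any 2-monotone lower probability, and we give a formula for the resulting prevision. Conversely, on at least four points, a Bregman divergence with a strictly convex $C^2$ generator has the property for all balls and all strictly positive probability intervals only if it is separable.

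**Keywords:** distortion model, 2-monotonicity, separable convex function, Bregman divergence, discounting, credal set

## 1. Introduction

A neighbourhood, or distortion, model replaces a probability measure $P_0$ by all those within a distance or divergence $\delta$ of it [9, 10]. Much of its tractability depends on whether its lower probability is 2-monotone. If it is, the natural extension from events is a Choquet integral, and the extreme points of the core are explicit.

Montes [8] studied the Euclidean and Kullback-Leibler models, assuming that the ball contains only strictly positive probability measures. He obtained a formula for the Euclidean lower prevision [8, Thm. 2], and he showed that the Kullback-Leibler lower probability is a convex function of $P_0(A)$ [8, Thm. 7]. Both models are then 2-monotone on events [8, Props. 5 and 9]. The two descriptions are specific to their models. The Euclidean formula can fail once the ball is cut by the boundary, and the Euclidean lower probability need not be an increasing transformation of any probability measure.

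The computation of lower previsions over such balls has received much attention. Dual formulas are known for divergence balls [1] and for general convex integral functionals [3]. There is an algorithm for Euclidean balls of any radius [13], and there are closed forms for total variation and $\chi^2$ balls [4]. The cases of 2-monotonicity closest to ours are probability intervals [5] and Csiszár divergences. For the latter, the bound on the probability of $A$ depends only on $P_0(A)$ (see [7]), as it does in [8, Thm. 7]. Neighbourhoods of a credal set were introduced by Moral [11] under the name of discounting. Nieto-Barba, Montes and Miranda [12] treat vertical barrier distortions of lower probabilities, which also act event by event.

In this paper we show that the property comes from separability, and that no event-by-event representation is needed.

1. Every non-empty set $\{P\mid\sum_i\phi_i(P(\{x_i\}))\le\delta\}$, with arbitrary closed convex functions $\phi_i$, is 2-monotone on events (Theorem 2). The result extends to non-negative convex integrands on any measure space (Corollary 4).
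2. For separable convex functions of $P-Q$ and for superlinear Csiszár divergences, the centre may be a 2-monotone lower probability. We obtain the prevision (Theorem 5) and 2-monotonicity on events (Theorem 6), for every radius and with probability intervals. In particular, Euclidean discounting preserves 2-monotonicity on events.
3. For $n\ge4$, among Bregman divergences with a strictly convex $C^2$ generator, the separable ones are exactly those whose balls are 2-monotone on events after intersection with any strictly positive probability interval (Theorem 7).

To our knowledge these results are new, apart from the particular cases mentioned above. After some preliminaries in Section 2, they are proved in Sections 3, 4 and 5, respectively. Section 6 contains some final comments.

## 2. Preliminaries

Let $\mathcal X=\{x_1,\dots,x_n\}$. We write $\mathbb P(\mathcal X)$ for the set of probability measures on $\mathcal X$ and $\mathbb P^*(\mathcal X)$ for the strictly positive ones. Gambles are vectors in $\mathbb R^n$, and $P$ is identified with the vector $p$ of masses $p_i=P(\{x_i\})$. For any vector $v$ we put $v(A)=\sum_{x_i\in A}v_i$.

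### 2.1. Credal Sets and 2-Monotonicity

A *credal set* $\mathcal M$ is a non-empty closed convex subset of $\mathbb P(\mathcal X)$. Its upper and lower previsions are $\overline P(f)=\max_{P\in\mathcal M}P(f)$ and $\underline P(f)=-\overline P(-f)$; see [17]. Since each determines the other, we work with $\overline P$. We call $\mathcal M$ *2-monotone on events* when $\underline P$ is supermodular on events, or equivalently when $\overline P$ is *submodular*:

$$\overline P(A\cup B)+\overline P(A\cap B)\le\overline P(A)+\overline P(B)\qquad\forall A,B\subseteq\mathcal X.\tag{1}$$

The *core* is the set of all $P$ with $P(A)\le\overline P(A)$ for every $A$. A *probability interval* is a set

$$\mathcal I=\{P\in\mathbb P(\mathcal X)\mid l_i\le p_i\le u_i\ \ \forall i\},\qquad 0\le l_i\le u_i\le1.$$

We use the following classical facts [2, 15]. Let $\rho$ be a submodular set function, order $\mathcal X$, and let $S_k$ consist of the first $k$ elements. Give the $k$-th element the mass $m_k=\rho(S_k)-\rho(S_{k-1})$. Then

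$$m(A)\le\rho(A)-\rho(\emptyset)\quad\forall A\subseteq\mathcal X,\qquad\text{with equality for }A=S_0,\dots,S_n.\tag{2}$$

When $\rho$ is a submodular upper probability, these vectors $m$ are the extreme points of the core. In particular, a single element of the core attains $\rho$ on all the events of a given chain.

### 2.2. Distortion Models

The ball determined by a distorting function $d$, a centre $P_0$ and a radius $\delta$ is $B_d^\delta(P_0)=\{P\in\mathbb P(\mathcal X)\mid d(P,P_0)\le\delta\}$. We call a credal set *separable* if it has the form

$$\mathcal M=\{P\in\mathbb P(\mathcal X)\mid\Phi(P)\le\delta\},\qquad\Phi(P)=\sum_{i=1}^n\phi_i(p_i),\tag{3}$$

where each $\phi_i:[0,1]\to\mathbb R\cup\{+\infty\}$ is convex and closed (lower semicontinuous). The functions $\phi_i$ need not be related to each other. Writing $p^0$ for the masses of $P_0$, the following sets are separable:

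- Weighted $\ell_r$ balls for $1\le r<\infty$, with $\phi_i(s)=a_i|s-p_i^0|^r$. These include the Euclidean and total variation models.
- Balls of a Csiszár divergence, with $\phi_i(s)=p_i^0\gamma(s/p_i^0)$ and $\gamma$ closed and convex. These include the Kullback-Leibler divergence in either order.
- Balls of a separable Bregman divergence, with $\phi_i(s)=g_i(s)-g_i(p_i^0)-g_i'(p_i^0)(s-p_i^0)$.
- Probability intervals, including the linear vacuous and pari-mutuel models.
- The sets given by one bound on an expectation, or by a lower bound on the entropy.

A non-empty intersection of a separable set with a probability interval is again separable: set $\phi_i=+\infty$ outside $[l_i,u_i]$.

### 2.3. Convex Duality

The conjugate of $\Phi$ is $\Phi^*(y)=\sup_p\{y\cdot p-\Phi(p)\}$. The next lemma is standard (compare [3, Thm. 1]). We include a proof because we need it without a constraint qualification.

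**Lemma 1** *Let $\Phi$ be a closed proper convex function on $\mathbb R^n$ that equals $+\infty$ outside $[0,1]^n$, and let $\delta\in\mathbb R$. With $\sup\emptyset=-\infty$, every gamble $f$ satisfies*

$$\sup\{P(f)\mid P\in\mathbb P(\mathcal X),\ \Phi(P)\le\delta\}=\inf_{\lambda>0,\ \mu\in\mathbb R}\Big\{\mu+\lambda\delta+\lambda\Phi^*\Big(\frac{f-\mu}{\lambda}\Big)\Big\}.\tag{4}$$

**Proof** The function $V(a,b)=\sup\{f\cdot p\mid p(\mathcal X)=a,\ \Phi(p)\le b\}$ is proper, concave and non-decreasing in $b$. By compactness it is upper semicontinuous. It is therefore the infimum of its affine majorants [14, Thm. 12.1], so

$$V(1,\delta)=\inf_{\lambda\ge0,\ \mu\in\mathbb R}\Big\{\mu+\lambda\delta+\sup_{\Phi(p)<\infty}\big[(f-\mu)\cdot p-\lambda\Phi(p)\big]\Big\}.$$

The expression in braces at $\lambda>0$ exceeds its value at $\lambda=0$ by at most $\lambda(\delta-\min\Phi)$. Hence $\lambda=0$ may be omitted. ∎

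## 3. Distortion Models Induced by a Separable Function

### 3.1. Expression of the Lower Prevision

For a separable set, Equation (4) holds with $\Phi^*(y)=\sum_i\phi_i^*(y_i)$. For the Euclidean ball we take $\phi_i(s)=(s-p_i^0)^2/2$ and the level $\delta^2/2$. Then $\phi_i^*(y)=p_i^0y+y^2/2$ whenever $0\le p_i^0+y\le1$. When the ball lies in $\mathbb P^*(\mathcal X)$, the formula reduces to [8, Thm. 2]:

$$\underline P_E(f)=P_0(f)-\delta\Big(\sum_{i}(f_i-\bar f)^2\Big)^{1/2},\qquad \bar f=\frac1n\sum_if_i.\tag{5}$$

The next example shows why a general argument for 2-monotonicity is needed.

**Example 1** Let $\emptyset\ne A\ne\mathcal X$. In Euclidean distance, the cheapest way of moving a given mass out of $A$ is to remove $\min\{p_i^0,\tau\}$ from each $x_i\in A$, for a suitable $\tau\ge0$, and to share the total equally over $A^c$. Hence, for any radius, $\underline P_E(A)=\sum_{x_i\in A}(p_i^0-\tau)^+$, where

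$$\sum_{x_i\in A}\min\{p_i^0,\tau\}^2+\frac1{n-|A|}\Big(\sum_{x_i\in A}\min\{p_i^0,\tau\}\Big)^2=\delta^2,$$

and $\underline P_E(A)=0$ if this equation has no solution. Thus $\underline P_E(A)$ may depend on all the individual masses in $A$.

Even small balls lack a representation like that of [8, Thm. 7]. For $P_0=(\frac18,\frac18,\frac14,\frac12)$ and $\delta=0.1$, Equation (5) gives

$$\underline P_E(\{x_1,x_2\})<\underline P_E(\{x_3\}),\qquad\underline P_E(\{x_1,x_2,x_4\})>\underline P_E(\{x_3,x_4\}).$$

This is impossible for a non-decreasing function of a probability measure. ♦

### 3.2. Properties of the Model

**Theorem 2** *Every separable credal set is 2-monotone on events.*

**Proof** Let $\mathcal M$ be as in Equation (3) and fix events $A,B$. Consider the blocks

$$E_1=A\cap B,\qquad E_2=A\setminus B,\qquad E_3=B\setminus A,\qquad E_4=(A\cup B)^c,$$

some of which may be empty. Among the elements of $\mathcal M$ that maximise the probability of $A\cup B$, choose $P$ with the smallest value of $\Phi$. Among those that maximise the probability of $A\cap B$, choose $Q$ with the smallest value of $\Phi$. Both exist, by compactness and lower semicontinuity. Put

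$$w_j=Q(E_j)-P(E_j),\qquad c_j=\sum_{x_i\in E_j}\big(\phi_i(q_i)-\phi_i(p_i)\big),\qquad\Delta=\sum_{j=1}^4c_j=\Phi(Q)-\Phi(P).$$

All these numbers are finite. We have $\sum_jw_j=0$, and the maximality of $Q$ and $P$ gives $w_1\ge0$ and $w_4\ge0$. We must show that $\overline P(A)+\overline P(B)\ge S$, where $S=P(A\cup B)+Q(A\cap B)$.

*Case 1: $w_2\ge0$ or $w_3\ge0$.* The inequality follows from $Q(A)+P(B)=S+w_2$ or from $P(A)+Q(B)=S+w_3$.

*Case 2: $w_2<0$ and $w_3<0$.* Call $t\in[0,1]^4$ *admissible* if $w\cdot t=0$. An admissible $t$ defines a probability measure $P^t$ by

$$p_i^t=p_i+t_j(q_i-p_i)\qquad\text{for }x_i\in E_j.$$

The vector $\bar t=(1-t_1,\dots,1-t_4)$ is also admissible, and $P^t+P^{\bar t}=P+Q$. Convexity of the $\phi_i$ gives

$$\Phi(P^t)\le\Phi(P)+c\cdot t.\tag{6}$$

We claim that, for admissible $t$,

$$t_4=0\ \text{ or }\ t_1=1\quad\Longrightarrow\quad c\cdot t\ge\min\{0,\Delta\}.\tag{7}$$

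Otherwise, Equation (6) gives $\Phi(P^t)<\min\{\Phi(P),\Phi(Q)\}$, and in particular $P^t\in\mathcal M$. If $t_4=0$, then $P^t(A\cup B)=P(A\cup B)$, against the choice of $P$. If $t_1=1$, then $P^t(A\cap B)=Q(A\cap B)$, against the choice of $Q$. This proves the claim.

Let $\Sigma$ be the convex set of admissible vectors with $t_2=0$ and $t_3=1$. It is described by the equation $w_1t_1+w_4t_4=-w_3$, where

$$0<-w_3<-w_2-w_3=w_1+w_4.$$

Move $(t_1,t_4)$ from $(0,0)$ to $(1,1)$ along the sides of the unit square. Going through $(1,0)$, we meet some $t'\in\Sigma$ with $t'_4=0$ or $t'_1=1$. Going through $(0,1)$, we meet some $t''\in\Sigma$ with $t''_1=0$ or $t''_4=1$. Applying (7) to $t'$ and to $\overline{t''}$, we obtain

$$c\cdot t'\ge\min\{0,\Delta\},\qquad c\cdot t''\le\Delta-\min\{0,\Delta\}=\max\{0,\Delta\}.$$

By convexity of $\Sigma$, there is $t\in\Sigma$ such that $c\cdot t$ lies between $0$ and $\Delta$. The same is then true of $c\cdot\bar t=\Delta-c\cdot t$. By Equation (6), both $\Phi(P^t)$ and $\Phi(P^{\bar t})$ are at most $\max\{\Phi(P),\Phi(Q)\}\le\delta$. Hence $P^t,P^{\bar t}\in\mathcal M$. Finally, $t_2=\bar t_3=0$ gives

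$$P^t(A)+P^{\bar t}(B)=P(E_1)+Q(E_1)+P(E_2)+P(E_3)=S.\qquad∎$$

For smooth models inside $\mathbb P^*(\mathcal X)$, which include the two studied in [8], the inequality is strict whenever it can be.

**Proposition 3** *Let $\mathcal M\subseteq\mathbb P^*(\mathcal X)$ be as in Equation (3), with every $\phi_i$ finite, differentiable and strictly convex on $(0,1)$. Assume that $\Phi(P_0)<\delta$ for some $P_0\in\mathbb P(\mathcal X)$. Then (1) is strict unless $A\subseteq B$ or $B\subseteq A$, and the core has exactly $n!$ extreme points.*

**Proof** Suppose that $R\in\mathcal M$ maximises the probability of an event $E\ne\emptyset,\mathcal X$. The Lagrange conditions give $I_E(x_i)=\mu+\lambda\phi_i'(r_i)$ for all $i$, with $\lambda\ge0$. As $I_E$ is not constant, $\lambda>0$. Thus $E$ is the set on which $\phi_i'(r_i)$ is largest. In particular, no $R$ is a maximiser for two different events other than $\emptyset$ and $\mathcal X$.

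Assume that equality holds in (1) for non-nested $A,B$, and keep the notation of the previous proof. If $A\cap B=\emptyset$, then $P$ is a maximiser for both $A$ and $B$. If $A\cup B=\mathcal X$, then so is $Q$. Both are impossible, so the four blocks are non-empty.

In Case 1, $Q$ is a maximiser for $A\cap B$ and also for $A$ or $B$, which is impossible. In Case 2, $P^t$ is a maximiser for $A$. The numbers $\phi_i'(p_i^t)$ are therefore constant on $E_1\cup E_2$, as are the numbers $\phi_i'(p_i)$. Since $P^t=P$ on $E_2$ and each $\phi_i'$ is injective, $P^t=P$ on $E_1$. In the same way, using $B$ and $E_3$, we get $P^{\bar t}=P$ on $E_1$. Hence $Q=P$ on $E_1$, so $P$ is a maximiser for both $A\cap B$ and $A\cup B$, a contradiction.

If two orderings gave the same extreme point of the core, that point would attain $\overline P$ on two non-nested events. This would force equality in (1) for those events. ∎

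Theorem 2 also applies to the models of [3] on general spaces, where maximisers need not exist.

**Corollary 4** *Let $(\Omega,\mathcal F,m)$ be a measure space, and let $\beta:\Omega\times[0,\infty)\to[0,\infty]$ be jointly measurable and convex in its second argument. For $\delta<\infty$, let $\Gamma$ be the set of probability measures with a density $p$ such that $\int\beta(\omega,p(\omega))\,dm\le\delta$. If $\Gamma\neq\emptyset$, then $\overline P(A)=\sup_{P\in\Gamma}P(A)$ is submodular on $\mathcal F$.*

**Proof** Fix $A,B\in\mathcal F$, with blocks $E_1,\dots,E_4$ as above, and take any $P,Q\in\Gamma$, with densities $p,q$. Let $\phi_j$ be affine on the segment with endpoints $P(E_j)$ and $Q(E_j)$, with respective end values $\int_{E_j}\beta(\omega,p)\,dm$ and $\int_{E_j}\beta(\omega,q)\,dm$. If the segment is a point, use the smaller value. Put $\phi_j=+\infty$ elsewhere.

These functions and $\delta$ define a separable credal set on four points, which contains $(P(E_j))_j$ and $(Q(E_j))_j$. Each of its elements is the vector of block probabilities of a member of $\Gamma$, obtained by mixing $p$ and $q$ with a constant weight on each block. Theorem 2 therefore gives $\overline P(A)+\overline P(B)\ge P(A\cup B)+Q(A\cap B)$. It remains to take suprema over $P$ and $Q$. ∎

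## 4. Distortion of a 2-Monotone Lower Probability

We now allow the centre to be imprecise. Let $\overline P_0$ be a submodular upper probability with core $\mathcal M_0$, and write $\overline P_0(z)=\max_{Q\in\mathcal M_0}Q(z)$ for gambles $z$. We consider two types of distorting function.

**(A)** $d(P,Q)=\sum_i\theta_i(p_i-q_i)$, where $\theta_i:\mathbb R\to[0,\infty]$ is closed and convex with $\theta_i(0)=0$. We assume that $\theta_i^*$ is finite. This is no restriction, because $\theta_i$ may be set to $+\infty$ outside $[-1,1]$.

**(B)** $d(P,Q)=\sum_iq_i\gamma(p_i/q_i)$, where $\gamma:\mathbb R\to[0,\infty]$ is closed and convex, $\gamma=+\infty$ on $(-\infty,0)$, $\gamma(1)=0$, and $\gamma(s)/s\to\infty$ as $s\to\infty$. A term with $q_i=0$ equals $0$ if $p_i=0$ and $+\infty$ otherwise. Here $\gamma^*$ is finite and non-decreasing.

Type (A) includes the weighted $\ell_r$ distances raised to the power $r$, and type (B) includes the Kullback-Leibler divergence. Given $\delta\ge0$ and a probability interval $\mathcal I$ with bounds $l,u$, the model is

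$$\mathcal N=\{P\in\mathcal I\mid d(P,Q)\le\delta\text{ for some }Q\in\mathcal M_0\},\tag{8}$$

which we assume to be non-empty. The choice $l_i=0$, $u_i=1$ gives the discounted credal set in the sense of [11]. This model cannot be computed from the balls around the extreme points of $\mathcal M_0$.

**Example 2** Let $n=3$ and $\mathcal M_0=\{Q\mid q_3=0\}$, and consider Euclidean balls of radius $\delta\in(0,1]$. The ball around $(\frac12,\frac12,0)$ contains a measure with $p_3=\delta\sqrt{2/3}$. On the balls around the extreme points $(1,0,0)$ and $(0,1,0)$ we have $p_3\le\delta/\sqrt2$, which is smaller. ♦

### 4.1. Expression of the Lower Prevision

For $p\in\mathbb R^n$, let $\Phi_0(p)=\min_{Q\in\mathcal M_0}d(p,q)$. Let $\Phi$ equal $\Phi_0$ on the box $\prod_i[l_i,u_i]$ and $+\infty$ elsewhere. Since $d$ is closed and jointly convex and $\mathcal M_0$ is compact, both functions are closed, proper and convex. Moreover, $\mathcal N=\{P\in\mathbb P(\mathcal X)\mid\Phi(P)\le\delta\}$.

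With primes denoting right derivatives, define for $t\in\mathbb R$

$$\nu_t(C)=\overline P_0(C)+\sum_{x_i\in C}(\theta_i^*)'(t)\quad\text{in type (A)},\qquad\nu_t(C)=(\gamma^*)'(t)\,\overline P_0(C)\quad\text{in type (B)},$$

and

$$\rho_t(A)=\min_{C\subseteq\mathcal X}\big\{\nu_t(C)+u(A\setminus C)-l(C\setminus A)\big\}.$$

For half the squared Euclidean distance, $\nu_t(C)=\overline P_0(C)+t|C|$. For the Kullback-Leibler divergence, with $\gamma(s)=s\log s-s+1$, we get $\nu_t(C)=e^t\overline P_0(C)$.

The next result extends Equation (5) to every radius and every 2-monotone centre. The integral in it is a level-dependent Choquet integral, of the kind studied in [6]. The proof uses Topkis' monotonicity of minimisers [16] and the level-set method for separable problems described in [2, Ch. 8].

**Theorem 5** *Let $d$ be of type (A) or (B). Then every $\rho_t$ is submodular and, for all $y\in\mathbb R^n$,*

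$$\Phi^*(y)=-\min\Phi+\int_{-\infty}^{\infty}\big[\rho_t(\{y>t\})-\rho_t(\{0>t\})\big]\,dt.\tag{9}$$

*Here $\{0>t\}$ is $\mathcal X$ for $t<0$ and $\emptyset$ otherwise, and $\min\Phi=0$ if $\mathcal I$ meets $\mathcal M_0$. The upper prevision of $\mathcal N$ is given by Equation (4) with this $\Phi^*$.*

**Proof** *Step 1: the conjugate of $\Phi_0$.* Maximising first over $p$ and then over $Q$, we obtain $\Phi_0^*(z)=\overline P_0(z)+\sum_i\theta_i^*(z_i)$ in type (A), and $\Phi_0^*(z)=\overline P_0(\gamma^*\circ z)$ in type (B). One element of $\mathcal M_0$ attains $\overline P_0$ on all the events $\{z>t\}$, and $(\gamma^*)'\ge0$. Hence, in both types,

$$\Phi_0^*(z)=\kappa_T+\int_{-T}^T\nu_t(\{z>t\})\,dt\qquad\forall z\in[-T,T]^n,$$

where $\kappa_T$ does not depend on $z$. In both types, $\nu_t$ is submodular, and

$$t\mapsto\nu_t(C')-\nu_t(C)\ \text{ is non-decreasing whenever }C\subseteq C'.\tag{10}$$

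*Step 2: adding the box.* The conjugate of a sum of closed proper convex functions with a common point of finiteness is the closure of the infimal convolution of their conjugates [14, Thm. 16.4]. Here that convolution is finite everywhere, hence continuous. Therefore $\Phi^*(y)=\inf_zJ(y,z)$, where

$$J(y,z)=\Phi_0^*(z)+\sum_i\big[u_i(y_i-z_i)^+-l_i(z_i-y_i)^+\big].$$

Put $k_t(A,C)=\nu_t(C)+u(A\setminus C)-l(C\setminus A)$. For $y,z\in[-T,T]^n$, Step 1 gives

$$J(y,z)=\kappa_T+\int_{-T}^Tk_t(\{y>t\},\{z>t\})\,dt.\tag{11}$$

If $a,c\in\{0,1\}$ indicate whether $x_i$ belongs to $A$ and to $C$, the contribution of $x_i$ to $k_t-\nu_t$ is $u_ia-l_ic-(u_i-l_i)ac$. This is submodular in $(a,c)$, so

$$k_t(A\cup A',C\cup C')+k_t(A\cap A',C\cap C')\le k_t(A,C)+k_t(A',C').\tag{12}$$

Taking $C$ and $C'$ optimal for $A$ and $A'$ shows that $\rho_t$ is submodular.

*Step 3: minimising level by level.* Fix $y\in[-T,T]^n$ and write $A_t=\{y>t\}$. By (12), the minimisers of $k_t(A_t,\cdot)$ are closed under unions. Let $C_t$ be the largest one. For $s<t$ we have $A_t\subseteq A_s$, so (12) and (10) give

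$$\begin{aligned}k_s(A_s,C_s\cup C_t)-k_s(A_s,C_s)&\le k_s(A_t,C_t)-k_s(A_t,C_s\cap C_t)\\&\le k_t(A_t,C_t)-k_t(A_t,C_s\cap C_t)\le0.\end{aligned}$$

Hence $C_t\subseteq C_s$. Define $z_i=\sup\big(\{-T\}\cup\{t\in[-T,T]\mid x_i\in C_t\}\big)$. Then $\{z>t\}=C_t$ for all but finitely many $t\in[-T,T]$, so this $z$ minimises the integrand in (11) almost everywhere. Therefore

$$\min_{z\in[-T,T]^n}J(y,z)=\kappa_T+\int_{-T}^T\rho_t(\{y>t\})\,dt.$$

Subtract the same identity for $y=0$ and let $T\to\infty$. Since $\Phi^*(0)=-\min\Phi$, we obtain Equation (9), whose integrand vanishes for $|t|>\max_i|y_i|$. The last assertion is Lemma 1. ∎

### 4.2. Properties of the Model

The core $\mathcal M_0$ is the convex hull of one probability measure for each ordering of $\mathcal X$. The set $\mathcal N$ has the same structure, with separable credal sets in place of the probability measures.

**Theorem 6** *Let $\overline P_0$ be submodular, let $d$ be of type (A) or (B), and let $\mathcal N\neq\emptyset$ be given by Equation (8). Then:*

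1. *for each ordering $\sigma$ of $\mathcal X$ there is a separable credal set $\mathcal M_\sigma\subseteq\mathcal N$ whose upper prevision agrees with that of $\mathcal N$ on all gambles that are non-increasing along $\sigma$;*
2. *$\mathcal N$ is the convex hull of the union of the sets $\mathcal M_\sigma$;*
3. *$\mathcal N$ is 2-monotone on events.*

**Proof** Relabel so that $\sigma$ is $x_1,\dots,x_n$, with initial segments $S_0,\dots,S_n$. Define

$$m_k(t)=\rho_t(S_k)-\rho_t(S_{k-1}),\qquad\psi_k(s)=\frac{\Phi^*(0)}n+\int_0^sm_k(t)\,dt.$$

Since $\psi_k(s)-\psi_k(0)=\int_{\mathbb R}(I_{s>t}-I_{0>t})\,m_k(t)\,dt$, Equation (9) and Equation (2), applied to each $\rho_t$, give

$$\sum_{k=1}^n\psi_k(y_k)\le\Phi^*(y)\quad\forall y\in\mathbb R^n,\qquad\text{with equality if }y_1\ge\dots\ge y_n.\tag{13}$$

By the equality case, on $[-T,T]$ the function $\psi_k(s)$ differs by a constant from $\Phi^*(T,\dots,T,s,-T,\dots,-T)$, with $s$ in position $k$. Now $\Phi^*$ is a supremum of affine functions whose gradients lie in the box. Hence $\psi_k$ is a finite convex function with slopes in $[l_k,u_k]$.

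Consequently, $\phi_k=\psi_k^*$ is closed, proper and convex, it equals $+\infty$ outside $[l_k,u_k]$, and $\phi_k^*=\psi_k$. Taking conjugates in (13) gives $\sum_k\phi_k(p_k)\ge\Phi(p)$. Therefore

$$\mathcal M_\sigma=\Big\{P\in\mathbb P(\mathcal X)\ \Big|\ \sum_k\phi_k(p_k)\le\delta\Big\}\subseteq\mathcal N.$$

If $f$ is non-increasing along $\sigma$, then so is $(f-\mu)/\lambda$ for all $\lambda>0$ and $\mu\in\mathbb R$. By Lemma 1 and the equality in (13), the suprema of $P(f)$ over $\mathcal M_\sigma$ and over $\mathcal N$ coincide. In particular, $\mathcal M_\sigma\ne\emptyset$. This proves item 1.

Every gamble is non-increasing along some ordering. Thus the two compact convex sets in item 2 have the same upper prevision, and so they are equal.

For item 3, given $A$ and $B$, choose $\sigma$ so that $A\cap B$ and $A\cup B$ are initial segments. Let $\overline P_\sigma$ and $\overline P_{\mathcal N}$ be the upper probabilities of $\mathcal M_\sigma$ and $\mathcal N$. Item 1 and Theorem 2 give

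$$\begin{aligned}\overline P_{\mathcal N}(A\cup B)+\overline P_{\mathcal N}(A\cap B)&=\overline P_\sigma(A\cup B)+\overline P_\sigma(A\cap B)\\&\le\overline P_\sigma(A)+\overline P_\sigma(B)\le\overline P_{\mathcal N}(A)+\overline P_{\mathcal N}(B).\qquad∎\end{aligned}$$

## 5. Comparison with Non-Separable Models

### 5.1. Bregman Divergences

Let $F$ be a strictly convex $C^2$ function on $\mathbb P^*(\mathcal X)$, regarded as an open subset of its affine hull. Its Bregman divergence and balls are

$$D_F(P,P_0)=F(P)-F(P_0)-F'(P_0)(P-P_0),\qquad B_F^\delta(P_0)=\{P\in\mathbb P^*(\mathcal X)\mid D_F(P,P_0)\le\delta\}.$$

This family contains the squared Euclidean distance, the Kullback-Leibler divergence and all squared Mahalanobis distances. We take $n\ge4$, because every credal set on at most three points is 2-monotone on events.

**Theorem 7** *Let $n\ge4$ and let $F$ be strictly convex and $C^2$ on $\mathbb P^*(\mathcal X)$. The following are equivalent:*

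1. *$F(P)=\sum_i\phi_i(p_i)$ for some convex functions $\phi_i$ on $(0,1)$;*
2. *for all $P_0\in\mathbb P^*(\mathcal X)$, all $\delta>0$ and all probability intervals $\mathcal I\subseteq\mathbb P^*(\mathcal X)$, the set $B_F^\delta(P_0)\cap\mathcal I$ is empty or 2-monotone on events;*
3. *for some $\delta_0>0$, the conclusion of item 2 holds whenever $\delta<\delta_0$ and $B_F^\delta(P_0)$ is compact.*

**Proof** Assume item 1. Then $D_F(\cdot,P_0)$ is also a sum of convex functions of the individual masses. The bounds of a non-empty $\mathcal I\subseteq\mathbb P^*(\mathcal X)$ can be taken in $(0,1)$, so item 2 follows from Theorem 2. Item 2 clearly implies item 3.

Assume item 3. Fix $P\in\mathbb P^*(\mathcal X)$ and let $H$ be the Hessian of $F$ at $P$, a bilinear form on the vectors with sum zero. Let $e_1,\dots,e_n$ be the unit vectors.

*Step 1: a ball through $P$ with a prescribed normal.* Fix $a,b\in(0,1)$ and put $h=e_1+ae_2+be_3$. For $\varepsilon>0$, let

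$$L(R)=D_F(R,P)+\varepsilon\big(R(h)-P(h)\big).$$

Let $U\subseteq\mathbb P^*(\mathcal X)$ be a small closed Euclidean ball centred at $P$. By strict convexity, we can choose $\varepsilon<\delta_0$ so that $L>0$ on the boundary of $U$. Since $L(P)=0$ and $L'(P)\ne0$, the minimum of $L$ on $U$ is negative and is attained at an interior point $P_0$.

From $L'(P_0)=0$ we get $D_F(\cdot,P_0)=L+\delta$, where $\delta=-L(P_0)\in(0,\varepsilon]$. Thus $B_F^\delta(P_0)=\{L\le0\}$. This convex set contains $P$ and misses the boundary of $U$. It therefore lies in $U$ and is compact, so item 3 applies to it.

*Step 2: a sign condition on $H$.* Consider the measures

$$R=P+\xi(e_1-e_4)+y(e_2-e_4)+z(e_3-e_4).$$

At the origin, the partial derivatives of $L$ in $\xi,y,z$ are $\varepsilon,\varepsilon a,\varepsilon b$. By the implicit function theorem there are $\eta,\tau_0>0$ and a $C^2$ function $G$, with $G(0,0)=0$ and $|G|<\eta$, such that for $|\xi|\le\eta$ and $y,z\in[0,\tau_0]$ we have $R\in\mathbb P^*(\mathcal X)$ and

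$$L(R)\le0\iff\xi\le G(y,z).$$

Since $G_y(0,0)=-a$ and $G_z(0,0)=-b$, we may assume that $G_y,G_z\in(-1,0)$ throughout.

For $0<\tau\le\tau_0$, the measures $R$ with $|\xi|\le\eta$ and $y,z\in[0,\tau]$ form a probability interval: the fourth mass is unconstrained, and any later masses are fixed. On its intersection with the ball, the maxima of $R(E)-P(E)$ are:

| $E$ | $\{x_1\}$ | $\{x_1,x_2\}$ | $\{x_1,x_3\}$ | $\{x_1,x_2,x_3\}$ |
|---|---|---|---|---|
| maximum | $G(0,0)$ | $\tau+G(\tau,0)$ | $\tau+G(0,\tau)$ | $2\tau+G(\tau,\tau)$ |

Inequality (1) gives $G(\tau,\tau)+G(0,0)\le G(\tau,0)+G(0,\tau)$. Dividing by $\tau^2$ and letting $\tau\to0$, we get $G_{yz}(0,0)\le0$. Differentiating the identity $L=0$ along $\xi=G(y,z)$ with respect to $y$ and $z$ now yields

$$H\big(e_2-e_4-a(e_1-e_4),\ e_3-e_4-b(e_1-e_4)\big)=-\varepsilon\,G_{yz}(0,0)\ge0.$$

Let $(a,b)$ tend to $(1,0)$ and to $(1,1)$. We obtain $H(e_2-e_1,e_3-e_4)\ge0$ and $H(e_2-e_1,e_3-e_1)\ge0$. The labels were arbitrary, and exchanging the labels $1$ and $2$ reverses the sign of the first expression. Hence, at every $P$ and for all distinct $i,j,k,m$,

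$$H(e_i-e_j,e_k-e_m)=0,\qquad H(e_i-e_j,e_i-e_k)\ge0.\tag{14}$$

*Step 3: integration.* By the equality in (14) and the symmetry of $H$, the number $\alpha_i(P)=H(e_i-e_j,e_i-e_k)\ge0$ does not depend on the choice of distinct $j,k\ne i$. Writing $e_i-e_j=(e_i-e_k)-(e_j-e_k)$, we get $H(e_i-e_j,e_i-e_j)=\alpha_i+\alpha_j$. Checking on the basis $(e_j-e_n)_{j<n}$, we conclude that

$$H(v,v')=\sum_i\alpha_i(P)\,v_iv_i'.$$

Take distinct $i,k,m$ and a fourth index $j$. By (14), the $C^1$ function $\partial_{e_i-e_j}F$ is constant along segments parallel to $e_k-e_m$. So is its derivative in the direction $e_i-e_k$, which is $\alpha_i$. The directions $e_k-e_m$ with $k,m\ne i$ span each convex slice $\{p_i=s\}$. Therefore $\alpha_i$ is a continuous non-negative function of $p_i$ alone.

Choose $\phi_i$ with $\phi_i''=\alpha_i$. Then $\phi_i$ is convex and $F-\sum_i\phi_i(p_i)$ has zero Hessian. This difference is affine, so it can be absorbed into the $\phi_i$. ∎

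### 5.2. Limits of the Results

A non-separable ball may fail to be 2-monotone on events even without probability intervals.

**Example 3** Let $n=4$, let $P_0$ be uniform, and put

$$v_1=\tfrac12(1,-1,-1,1),\qquad v_2=\tfrac12(1,1,-1,-1),\qquad v_3=\tfrac12(1,-1,1,-1).$$

For small $\delta$, consider the Mahalanobis ball

$$\big\{P_0+\delta\big(s_1v_1+\tfrac14s_2v_2+\tfrac14s_3v_3\big)\ \big|\ s_1^2+s_2^2+s_3^2\le1\big\}.$$

The difference $\overline P-P_0$ equals $\delta/4$ on $A=\{x_1,x_2\}$ and on $B=\{x_1,x_3\}$, but it exceeds $\delta/2$ on $A\cap B$ and on $A\cup B$. Hence (1) fails. ♦

Nevertheless, the intervals cannot be dropped from item 3 of Theorem 7. For a positive definite quadratic $F$, a compact ball satisfies $\overline P(A)=P_0(A)+\sqrt\delta\,s_F(A)$, where $s_F$ depends only on $F$, and does so continuously. By Proposition 3, the inequalities (1) for non-nested events are strict in the Euclidean case. They therefore persist under small non-separable quadratic perturbations of $F$.

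Theorem 2 does not extend to two separable constraints.

**Example 4** Let $n=4$ and $\mathcal M=\{P\mid p_1+p_2\le\frac12,\ p_1+p_3\le\frac12\}$. The events $\{x_1\}$, $\{x_1,x_2\}$ and $\{x_1,x_3\}$ have upper probability $\frac12$, while $\{x_1,x_2,x_3\}$ has upper probability $1$. Hence (1) fails. ♦

Nor can its conclusion be raised to 3-monotonicity on events or to 2-monotonicity on gambles. The Euclidean and Kullback-Leibler models already fail both properties [8, Ex. 7 and Props. 4 and 8].

## 6. Conclusions

The 2-monotonicity on events found in [8] for two models holds for every separable credal set. It needs no smoothness, no symmetry and no restriction on the radius. For distorting functions of types (A) and (B), it also holds around any 2-monotone centre, and the resulting model is the convex hull of at most $n!$ separable ones. For Bregman divergences with strictly convex $C^2$ generators on at least four points, separability is also necessary once probability intervals are allowed.

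In all these positive cases, the natural extension of the lower probability is a Choquet integral. It is in general only a lower bound for the lower prevision of the neighbourhood itself, whose exact value follows by conjugacy from Equation (4). We have not determined whether Theorem 6 extends to all separable Bregman divergences.
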